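# A Quasipolynomial Approximation Scheme for Selfish Network Design on Planar Networks with Moderately Steep Linear Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Braess's paradox, closing some roads may shorten the trip of every selfish driver. Choosing the roads is hard. With linear latencies, it is NP-hard to beat the factor of $4/3$ achieved by closing none, even if only two edges have non-constant latency. The approximation scheme of Fotakis, Kaporis, and Spirakis escapes this bound for networks with few paths, all of them short. A road map, however, has exponentially many long paths, and is close to planar.

We show that planarity can replace both restrictions on the paths. Our running time depends on the *steepness* $\sigma$ of the latencies. For example, the steepness is at most $\sigma$ if every edge, with at most $\sigma$ exceptions, slows down by a factor of at most $1+\sigma$ when it carries the entire traffic. For single-commodity planar directed networks with $m$ edges, we obtain:

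- For linear latencies, a deterministic algorithm that finds a subnetwork whose exact equilibrium latency is within a factor of $1+\varepsilon$ of the best possible. Its running time is exponential in $\mathrm{poly}(\sigma,\log m,1/\varepsilon)$, hence *quasipolynomial* for polylogarithmic steepness.
- A similar scheme for optimal non-refundable taxes, for latencies whose logarithm is $\sigma$-Lipschitz.

Without planarity, the best subnetwork is $4/3$-inapproximable already for $\sigma=2$. With planarity, finding it exactly is NP-hard already for $\sigma=1$. Our main tool is a structure theorem: a near-optimal flow on few paths can be rerouted so that it crosses a hierarchy of succinctly described cuts only a few times.

## 1 Introduction

In *selfish routing*, one unit of traffic travels from a source $s$ to a destination $t$ in a directed network, and the latency of each edge grows with its load. The traffic consists of infinitesimal players, each of whom takes a fastest path. The outcome is a *Nash flow*, in which all players experience the same *equilibrium latency*. Braess [2] observed that deleting edges can lower this latency. An administrator would therefore like to find the *best subnetwork*, the one of least equilibrium latency.

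**Motivation and Previous Work.** For linear latencies, keeping every edge is a $4/3$-approximation [20]. Roughgarden [19] proved that any better ratio is NP-hard to achieve. His reduction starts from the two disjoint paths problem in general digraphs, and uses just two edges of non-constant latency. Cole, Dodis, and Roughgarden [4] showed that, for linear latencies, non-refundable taxes are exactly as powerful as edge removal, and are equally hard to optimize.

Fotakis, Kaporis, and Spirakis [9] asked whether the paradox can nevertheless be eliminated efficiently in settings of practical interest. For strictly increasing linear latencies, they gave a polynomial-time test of whether edge removal can attain the social optimum. For the best subnetwork, they gave an additive approximation scheme that outputs an approximate Nash flow. It is quasipolynomial if the slopes are bounded, the network has polynomially many paths, and each path has polylogarithmic length. The scheme rests on the existence of a near-optimal flow on few paths, and it enumerates all such flows. The sparsification step was later sharpened in [6], and the method was carried over to random networks in [8].

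Enumerating paths is hopeless already on a square grid. Thus these results leave out the networks for which the paradox was conceived, and we know of no earlier algorithm with a ratio bounded below $4/3$ for planar networks, even under a bound on the steepness.

**Contribution.** We give a quasipolynomial-time approximation scheme for the best subnetwork of a planar network with linear latencies of polylogarithmic steepness (cf. Theorem 1). The network may mix one-way and two-way streets, $s$ and $t$ may lie anywhere, and the paths may be arbitrarily many and arbitrarily long. The guarantee is multiplicative and concerns the exact equilibrium. The same method approximates optimal taxes in planar networks for nonlinear latencies with a Lipschitz logarithm (cf. Theorem 2).

Like [9], we first pass to a flow on a small number $k$ of paths. The task becomes to find $k$ paths whose union is acyclic and has the shortest possible *longest* path. We give an approximation scheme for this problem in planar networks, for arbitrary non-decreasing latencies (cf. Theorem 3). The difficulty is that two paths that touch create new routes. They may touch harmlessly at many vertices, but must stay apart wherever their arrival times differ significantly.

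Our dynamic program needs cuts that the unknown solution crosses rarely, and that come from a small family. We take them from the duals of two min-cost flow problems. When the dual provides no good cut, the primal provides many cheap disjoint paths or cycles, and we use them to *reroute* the solution. In a rerouting, each of the $k$ paths keeps its own surviving edges in their original order, and touches no other path at a new place. This is what controls the longest path. The outcome is a decomposition of a near-optimal solution whose depth and width are polynomial in $k$, $\log m$ and $1/\varepsilon$ (cf. Theorem 4).

**Other Related Work.** Milchtaich [16] characterized the topologies that are immune to the paradox. Planarity gives no immunity, since Braess's own network is planar and attains the factor $4/3$.

Schrijver [21] showed that a fixed number of disjoint paths can be found in a planar digraph in polynomial time, but his algorithm does not control their lengths. Van der Holst and de Pina [10] proved that length-bounded disjoint paths is strongly NP-hard in planar graphs, and solved the case of two paths with terminals on the outer face in pseudopolynomial time. In length-constrained planar network design [3], the subnetwork must contain *some* short path, whereas here *all* of its paths must be short.

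Several of our ingredients have well-known ancestors. Patching a solution until it crosses a hierarchy of cuts rarely is Arora's plan for the Euclidean TSP [1]. Cutting at a level of a dual metric is standard [14], and a min-cost flow version of Menger's theorem is used for planar algorithms in [7]. Face potentials and leftmost paths come from the lattice structure of planar flows [12, 15]. Straightening paths across concentric cycles, and rerouting in the resulting grid, are methods of graph minor theory [11, 18].

## 2 Model, Preliminaries, and Results

**Instances.** An instance is a directed network $G(V,E)$ with a source $s$, a destination $t$ reachable from $s$, and a continuous non-decreasing latency function $\ell_e\ge0$ for each edge. The traffic rate is normalized to $1$. Let $n=|V|$ and $m=|E|\ge2$. We may assume that there are no loops or isolated vertices, and that no edge enters $s$ or leaves $t$. The latencies are *linear* if $\ell_e(x)=a_ex+b_e$ with rational $a_e,b_e\ge0$. The instance is *planar* if its underlying graph is, in which case we fix an embedding in the sphere. Paths and cycles are directed and simple.

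**Flows and Nash Flows.** For a unit $s$–$t$ flow $f$, let $G_f$ be the subnetwork of edges with $f_e>0$, and let $\ell_p(f)=\sum_{e\in p}\ell_e(f_e)$. The flow is *acyclic* if $G_f$ is. It is a *Nash flow* if it uses only paths of minimum latency.

We use the following standard facts (see [19, 20]). Every subnetwork $H$ that connects $s$ to $t$ has an acyclic Nash flow. All Nash flows $f$ of $H$ have the same latency $L(H)$, and every $s$–$t$ path in $G_f$ has latency exactly $L(H)$. For linear latencies, $L(G)\le\frac43L(H)$, and a Nash flow can be computed exactly in polynomial time by convex quadratic programming [13]. We write $H^B$ for a subnetwork that minimizes $L(H)$.

**Span and Routings.** The *span* $M(f)$ of an acyclic flow $f$ is the maximum of $\ell_p(f)$ over *all* $s$–$t$ paths $p$ in $G_f$. A *$k$-routing* is a list $P=(P_1,\dots,P_k)$ of $s$–$t$ paths, not necessarily distinct, whose union is acyclic. Its span $M(P)$ is that of the flow which sends $1/k$ along each $P_i$. Let $M_k$ be the minimum span of a $k$-routing.

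**Steepness.** Let $\sigma\ge1$ be an integer. A linear instance has *steepness at most $\sigma$* if there is a set $E_0$ of at most $\sigma$ edges such that every $s$–$t$ path $p$ with $\sum_{e\in p}b_e\le L(G)$ satisfies
$$\sum_{e\in p\setminus E_0}a_e\le\sigma L(G).$$
Our algorithm is given $\sigma$, but not $E_0$. Each of the following conditions is sufficient:

- $a_e\le\sigma b_e$ for all but $\sigma$ edges. This includes all instances with at most $\sigma$ non-constant edges, whatever their slopes.
- The slopes along any path sum to at most $\sigma L(G)$. This is the counterpart of the product of the largest slope and the largest path length, which governs the running time in [9].

### 2.1 Problem Definitions and Results

We study three problems:

- **Best Subnetwork Equilibrium Latency** (BSubEL): Find a subnetwork $H$ that minimizes $L(H)$.
- **Optimal Taxes** (OptTax): Find non-negative edge taxes that minimize the players' common cost, latency plus taxes, at equilibrium.
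- **Minimum Span** (MinSpan): Given $k$ and the rational values $\ell_e(j/k)$ for $1\le j\le k$, find a $k$-routing of minimum span.

All our algorithms are deterministic. Below, $\varepsilon\in(0,1)$, and running times omit a factor polynomial in the input size.

**Theorem 1.** *For planar instances with linear latencies of steepness at most $\sigma$, a subnetwork $H$ with $L(H)\le(1+\varepsilon)L(H^B)$ can be computed in time $2^{(\sigma\log m/\varepsilon)^{O(1)}}$.*

**Theorem 2.** *Consider planar instances whose latencies can be evaluated exactly in polynomial time and satisfy $\ell_e(x')\le \mathrm e^{\sigma(x'-x)}\ell_e(x)$ for $0\le x\le x'\le1$. For these,* OptTax *can be approximated within a factor of $1+\varepsilon$ in time $2^{(\sigma\log m/\varepsilon)^{O(1)}}$.*

For example, the BPR latencies $b_e(1+0.15(x/u_e)^4)$ used in transportation planning [17] satisfy this condition if every capacity $u_e$ is at least $2/\sigma$. Both theorems follow from the next one.

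**Theorem 3.** *For planar instances with arbitrary non-decreasing latencies,* MinSpan *can be approximated within a factor of $1+\varepsilon$ in time $2^{(k\log m/\varepsilon)^{O(1)}}$.*

The hard instances of [19] have steepness at most $2$. So planarity cannot be dropped from Theorem 1, unless NP has quasipolynomial-time algorithms. In the Appendix, we show that solving BSubEL exactly is NP-hard on planar instances of steepness $1$.

## 3 Reducing Network Design to Minimum Span

This section does not use planarity. We first turn a flow of small span into a good subnetwork. This is an algorithmic form of the result of [4] that taxes are no better than edge removal.

**Lemma 1.** *For linear latencies, given a rational acyclic flow $f$, we can compute in polynomial time a subnetwork $H$ with $L(H)\le M(f)$.*

*Proof.* Compute a Nash flow $g$ of $G_f$. If $L(G_f)\le M(f)$, return $G_f$. Otherwise $g\ne f$, and since $G_f$ is acyclic, $g_e>f_e$ for some edge. Let $f'=f+\lambda(f-g)$, where $\lambda>0$ is the largest value with $f'\ge0$. Then $G_{f'}$ is a proper subnetwork of $G_f$. By linearity, every $s$–$t$ path $p$ in $G_f$ has
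$$\ell_p(f')=(1+\lambda)\ell_p(f)-\lambda\ell_p(g)\le(1+\lambda)M(f)-\lambda L(G_f)<M(f).$$
We repeat with $f'$, at most $m$ times in all. If $e$ is an edge that drops out, $f'$ is proportional to $g_ef-f_eg$. So each round adds only polynomially many bits. □

**Lemma 2.** *If a linear instance has steepness at most $\sigma$, $\varepsilon\le1/2$, and $k=\lceil\sigma/\varepsilon^2\rceil$, then $M_k\le(1+4\varepsilon)L(H^B)$.*

*Proof.* Let $f$ be an acyclic Nash flow of $H^B$. In a path decomposition of $f$, discard all paths through an edge $e\in E_0$ with $f_e<\varepsilon/\sigma$. This removes at most $\varepsilon$ units of flow, so rescaling gives a unit flow $f'\le(1+2\varepsilon)f$. By flow integrality, there is a unit flow $g$ with $kg_e\in\{\lfloor kf'_e\rfloor,\lceil kf'_e\rceil\}$ for all $e$. It is acyclic, and decomposes into a $k$-routing.

Every edge has $g_e\le(1+2\varepsilon)f_e+1/k$. If $e\in E_0$ is used by $g$, then $1/k\le\varepsilon f_e$. Every $s$–$t$ path $p$ in $G_g$ has $\sum_{e\in p}b_e\le\ell_p(f)=L(H^B)\le L(G)$. Hence
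$$\ell_p(g)\le(1+3\varepsilon)L(H^B)+\sigma L(G)/k\le(1+4\varepsilon)L(H^B).\qquad\square$$

*Proof of Theorem 1.* Apply Theorem 3 with the $k$ of Lemma 2, then apply Lemma 1, and rescale $\varepsilon$. □

*Proof of Theorem 2.* Let $f$ be an acyclic Nash flow under optimal taxes. Then $M(f)$ is at most the optimal cost. Rounding $f$ to adjacent multiples of $1/k$ shows that $M_k\le \mathrm e^{\sigma/k}M(f)$.

Apply Theorem 3 with $k=\lceil\sigma/\varepsilon\rceil$, and let $g$ be the resulting flow. Let $\pi(v)$ be the largest latency of an $s$–$v$ path in $G_g$. Tax each used edge $e=(u,v)$ by $\pi(v)-\pi(u)-\ell_e(g_e)\ge0$, and each unused edge by $M(g)$. Then $g$ is a Nash flow of cost $M(g)$. Rescaling $\varepsilon$ completes the proof. □

## 4 Rerouting in Planar Networks

The rest of the paper proves Theorem 3. We fix $k$, and call a $k$-routing simply a routing.

**Scaling.** We try all $km$ candidates for the largest edge latency $\lambda$ in an optimal routing, so that $\lambda\le M_k\le n\lambda$. If $\lambda=0$, a maximum flow computation solves the problem. Otherwise, we replace each value $\ell_e(j/k)$ by $1+\lfloor n\ell_e(j/k)/(\varepsilon\lambda)\rfloor$. In the original units, this adds at most $\varepsilon M_k$ to the span of any routing. So we assume from now on that all latencies are positive integers and that $M_k\le2n^2/\varepsilon$.

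**Regions.** The *weight* of an edge is $w_e=\ell_e(1/k)$, and $w(Z)$ is the total weight of a subgraph $Z$. A *region* is a subgraph $X$ of $G-\{s,t\}$, not necessarily induced or connected. Given a routing, let $x_e$ be the number of its paths that use $e$. We define:

- The *weight* of $X$ is $W(X)=\sum_{e\in E(X)}x_ew_e$.
- A *piece* of $X$ is a connected component of some $P_i\cap X$, possibly a single vertex. We let $\mathrm{pc}(X)$ be the number of pieces, summed over all $i$.
- The number of *exits* of a set $S\subseteq V(X)$ is the sum of $x_e$ over the edges of $X$ that leave $S$.

If $S$ has $N$ exits, then each of $X[S]$ and $X-S$ has at most $\mathrm{pc}(X)+N$ pieces. Indeed, a piece that leaves $S$ exactly $j$ times has at most $j+1$ components on either side.

**The Strip.** Remove small discs around $s$ and $t$ from the sphere, so that each edge at $s$ or $t$ gets its own end on the boundary. The universal cover of the resulting annulus is a horizontal strip, with $s$ at the bottom and $t$ at the top. Let $T$ be the shift by one period to the right. A *through path* is a path in the lifted network from the bottom to the top. It divides the strip into a left and a right side.

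A routing is *ordered* if the lifts of its paths can be indexed as $(\tilde P_i)_{i\in\mathbb Z}$, where $\tilde P_i$ is a lift of $P_i$ for $1\le i\le k$, $\tilde P_{i+k}=T\tilde P_i$, and each $\tilde P_i$ lies weakly left of $\tilde P_{i+1}$. Equivalently, a small perturbation makes $P_1,\dots,P_k$ internally disjoint, in this cyclic order. Two lifts of the same path are always disjoint.

Any routing can be made ordered without changing its loads. Replace each edge $e$ by $x_e$ parallel copies, and at each inner vertex match the incoming copies to the outgoing ones without crossings. By acyclicity, this yields $k$ paths. All routings below are ordered.

**Reroutings.** Let $Z$ be a subgraph. An ordered list $P'$ of $s$–$t$ paths is a *rerouting of $P$ along $Z$* if:

1. each $P'_i$ arises from $P_i$ by replacing some edge-disjoint subpaths by *detours*, which are paths in $Z$ with the same ends; and
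2. no edge or inner vertex of a detour of $P'_i$ lies on $P'_j$ for $j\ne i$.

Its *cost* is $w(Z)$. It is *inside* a region $X$ if $Z\subseteq X$.

**Lemma 3.** *Let $P'$ be a rerouting of a routing $P$ along $Z$. Then:*

*(a) $P'$ is a routing, and $M(P')\le M(P)+w(Z)$.*

*(b) Loads increase only on edges of $Z$, and by at most $1$.*

*(c) If a region $Y$ contains $Z$, or is vertex-disjoint from $Z$, then $\mathrm{pc}(Y)$ does not increase.*

*Proof.* Detour edges have load $1$, and no other load increases, which gives (b).

In the union of $P'$, an inner vertex of a detour has one incoming and one outgoing edge. So a cycle or an $s$–$t$ path in this union traverses only complete detours. Substituting the original subpaths for them gives a closed walk or an $s$–$t$ walk in the union of $P$. Thus there is no cycle, and the non-detour edges of any $s$–$t$ path have total latency at most $M(P)$. Its detour edges contribute at most $w(Z)$. This proves (a).

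If $Y\supseteq Z$, each detour joins two vertices of $Y$ within $Y$, and creates no new piece. If $Y$ is disjoint from $Z$, each piece of $Y$ is either kept or removed as a whole. □

**Fans.** Our basic operation moves one path onto a shortcut, and uses parallel shortcuts to push the other paths out of its way.

A *left arc* at $j$ is a path in the strip that starts on $\tilde P_j$, and either ends at a later vertex of $\tilde P_j$ or ends on the top boundary. All its points, except its ends on $\tilde P_j$, lie strictly left of $\tilde P_j$. Substituting the arc into $\tilde P_j$ gives a through path, its *completion*.

A *left fan of order $q$* at $j$ consists of $q$ vertex-disjoint left arcs at $j$ that avoid $\tilde P_{j-q}$ and are *nested*. This means that their completions can be listed as $R_1,\dots,R_q$, each weakly left of the preceding one. Right arcs and right fans are symmetric.

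**Lemma 4.** *Consider finitely many left fans whose arcs avoid the bottom boundary, and let $Z$ be the projection of these arcs. There is a rerouting $P'$ along $Z$ such that, for each of the fans, with index $j$ and completions $R_1,\dots,R_q$, the path $\tilde P'_{j-h+1}$ lies weakly left of $R_h$ for all $1\le h\le q$. The symmetric statement holds for right fans.*

*Proof.* Add all translates of the fans by powers of $T$. Assign $\tilde P_i$ to the index $i$. For each fan at $j$, assign $R_h$ to the index $j-h+1$. Each index receives finitely many through paths. Let $\tilde P'_i$ be the bottom-to-top boundary walk of the face of their union that is unbounded to the left.

This face lies on the left of each of these paths, so the walk traverses all its edges forwards. It repeats no vertex, since a repeated vertex would cut off a part of the union that no simple through path can enter. Hence $\tilde P'_i$ is a through path, and $\tilde P'_{i+k}=T\tilde P'_i$.

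Every path assigned to $i$ has a path assigned to $i-1$ weakly on its left. For $\tilde P_i$ this is $\tilde P_{i-1}$, and for $R_h$ it is $R_{h+1}$, where $R_{q+1}:=\tilde P_{j-q}$. So the new paths are ordered. Moreover, by the disjointness conditions of a fan,

$(*)$ every point of $R_h$ that is not on $\tilde P_j$ lies *strictly* right of $R_{h+1}$.

The path $\tilde P'_i$ starts where $\tilde P_i$ does, and stays weakly left of it. It visits their common vertices in the order of $\tilde P_i$. Indeed, once it has reached a vertex of $\tilde P_i$, it has separated all earlier ones from the top, within the closed left side of $\tilde P_i$. So $\tilde P'_i$ arises from $\tilde P_i$ by detours.

Let $z$ be a point of $\tilde P'_i$ that is not on $\tilde P_i$. Then $z$ is strictly left of $\tilde P_j$ for all $j\ge i$, so it lies on the arc of some completion assigned to $i$. By $(*)$, $z$ is strictly right of $\tilde P'_{i-1}$. If $z$ were on $\tilde P'_{i+1}$, then, since $z\notin\tilde P_{i+1}$, the same argument would put it strictly right of $\tilde P'_i$, which is absurd. By the ordering, $z$ lies on no other new path.

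Consequently, two new paths meet only where the corresponding old paths did. In particular, $\tilde P'_i$ is disjoint from its translates, so it projects to a simple path. The projections satisfy both conditions of a rerouting. □

## 5 Finding Cuts with Few Exits

The algorithm must find its cuts without knowing the routing. The next two lemmas therefore produce short lists of candidates that are independent of the routing.

**Lemma 5.** *Given a region $X$, disjoint sets $A,B\subseteq V(X)$, an integer $h\ge1$ and a rational $\rho>0$, we can compute in polynomial time one of the following:*

*(a) $h$ vertex-disjoint paths in $X$ from $A$ to $B$, each of weight at most $\rho$;*

*(b) a list of at most $n+1$ sets $S$ with $A\subseteq S\subseteq V(X)\setminus B$ such that, for every routing, one of them has at most $W(X)/\rho+2kh$ exits.*

*Proof.* Maximize $\sum_Q(\rho-w(Q))$ over all families of vertex-disjoint $A$–$B$ paths. This is a min-cost flow problem with unit vertex capacities, so its linear relaxation is integral. If the optimum is at least $h\rho$, an optimal family gives (a).

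Otherwise, duality gives vertex prices $y\ge0$, with $\sum_vy_v<h\rho$, such that $w(Q)+\sum_{v\in Q}y_v\ge\rho$ for every $A$–$B$ path $Q$. Let $d(v)$ be the minimum of this priced length over the paths from $A$ to $v$. We list the sets $S_\theta=A\cup\{v:d(v)\le\theta\}$ for $\theta\in[0,\rho)$. They avoid $B$.

An edge $e=(u,v)$ leaves $S_\theta$ only if $d(u)\le\theta<d(u)+w_e+y_v$, or if $u\in A$ and $\theta<y_u$. For uniformly random $\theta$, this has probability at most $(w_e+y_v+y_u)/\rho$. At most $k$ paths enter or leave any vertex, so the expected number of exits is at most $W(X)/\rho+2kh$. □

The next lemma deals with cheap cycles that separate $s$ from $t$. The *inside* of such a cycle is the side of $s$. We fix
$$K=20k+1\qquad\text{and}\qquad c=12K^3+1.$$

**Lemma 6.** *Let $C_1,\dots,C_c$ be vertex-disjoint cycles in a region $X$, each of weight at most $\rho$. Suppose that they separate $s$ from $t$, turn in the same direction, and are listed from $s$ outwards. We can compute in polynomial time a list of at most $n+1$ sets $S\subseteq V(X)$ with the following properties. Each $S$ contains all vertices of $X$ on or inside $C_1$, and lies strictly inside $C_c$. Every routing has a rerouting inside $X$, of cost at most $2c\rho$, for which some listed set has at most $W(X)/\rho+2kK$ exits.*

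*Proof.* Apply Lemma 5 to the part of $X$ drawn in the closed annulus between $C_1$ and $C_c$, with $A=V(C_1)$, $B=V(C_c)$ and $h=K$. In case (b), add to each set the vertices of $X$ inside $C_1$. This creates no exit, and no rerouting is needed.

In case (a), let $Z$ be the union of the $K$ paths and the $c$ cycles, so $w(Z)\le2c\rho$. We turn $Z$ into a roundabout that every path enters once and leaves once.

*Step 1: Straightening.* Delete non-cycle edges from $Z$ for as long as it still contains $K$ disjoint paths from $C_1$ to $C_c$. Choose $K$ such paths that meet $C_1$ and $C_c$ only at their ends, and call them *lanes*.

We claim that no lane visits $C_i$ and later $C_j$ with $j\le i-K$. Suppose that a lane $Q$ does, and let $e$ be a non-cycle edge of $Q$ between the two visits. By Menger's theorem, a set $U$ of at most $K-1$ vertices meets all paths from $C_1$ to $C_c$ in $Z-e$. The other lanes use up $U$, so $Q$ avoids $U$. So does one of the cycles $C_j,\dots,C_i$. This cycle meets $Q$ both before and after $e$. Thus $Z-e-U$ has a path from $C_1$ to $C_c$, a contradiction.

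Let $D_i=C_{iK+1}$ for $0\le i\le12K^2$. Every lane meets all these cycles in order, and never returns to an earlier one.

*Step 2: Changing lanes.* Number the lanes cyclically, in the direction of the cycles. Each $D_i$ winds once around the annulus, so it contains a path from each lane to the next that has no inner vertex on any lane. We call this path a *ramp*.

Place $r<K$ tokens on distinct lanes, and let them travel outwards. At each $D_i$, allow at most one token to take a ramp, provided that the next lane is empty. By Step 1, the tokens trace vertex-disjoint paths.

Index the lifted lanes by integers. Tokens at $z_1<\dots<z_r<z_1+K$ can reach any targets $z'_1<\dots<z'_r<z'_1+K$ with $z'_i\ge z_i$, using $\sum_i(z'_i-z_i)$ ramps. Indeed, if a token that is behind its target is blocked, then the blocking token is behind its target too. Since some lane is empty, one of these tokens can move.

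Let $a=5K^2+1$ and $b=7K^2-1$. The *in-port* of a lane is its first vertex on $D_a$, and its *out-port* is its last vertex on $D_b$. Let $R$ consist of $D_a,\dots,D_b$ and the parts of the lanes between their ports. Any $k$ in-ports can be joined to any $k$ out-ports by disjoint paths in $R$, under any pairing that respects the cyclic order. For this, choose targets with $0\le z'_i-z_i\le3K$, and note that $3kK\le b-a$.

The graph $R$ is connected, and lies strictly between $D_{a-1}$ and $D_{b+1}$. Let $F_s$ and $F_t$ be its faces containing $s$ and $t$. They are disjoint open discs. Our list consists of the single set $S=V(X)\cap F_s$.

*Step 3: Reaching the in-ports.* Truncate each $P_i$ at its first vertex in $R$, and contract the complement of $F_s$ to a new destination. The prefixes form an ordered routing of a planar network. In this step we work in the strip of that network.

Put tokens at the start of $K-1=20k$ lanes, and consider two schedules. In the first, no token changes lanes. In the second, each token advances by $5K$ lanes, using ramps on $D_1,\dots,D_{a-1}$. Either way, each token travels within $F_s$ to the in-port of its own lane.

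Lift the two traces of each token so that they end at the same point, between the top ends of $\tilde P_0$ and $\tilde P_k$. Their starting points differ by five periods, so they cannot both lie strictly between $\tilde P_{-2k}$ and $\tilde P_{3k}=T^5\tilde P_{-2k}$. Hence one of the two traces meets $\tilde P_{-2k}\cup\tilde P_{3k}$. Keep its part from the last such vertex onwards.

For at least $5k$ tokens, the kept parts come from the same schedule and start on the same path. Assume that this path is $\tilde P_{3k}$; the other case is symmetric. These $5k$ parts are disjoint left arcs at $3k$ that avoid $\tilde P_{-2k}$. They all end on the top boundary, so they are nested, and form a left fan of order $5k$.

Apply Lemma 4. For $2k<i\le3k$, the new path $\tilde P'_i$ ends weakly left of $\tilde P_k$, and hence strictly left of $\tilde P_i$. Its last edge therefore belongs to a detour. These indices represent all $k$ paths. Since detour edges are not shared, the new prefixes end at $k$ distinct in-ports, in cyclic order.

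*Step 4: Joining the parts.* Apply Step 3, with all edges reversed, to the suffixes of the $P_i$ that start at their last vertices in $R$. The new suffixes run in $F_t$, and start at $k$ distinct out-ports, in the same cyclic order. By Step 2, we can join the $i$-th prefix to the $i$-th suffix, for all $i$, by disjoint paths in $R$.

The last detour of the prefix, the path in $R$, and the first detour of the suffix together form one detour of $P_i$. Since $F_s$, $R$ and $F_t$ are disjoint, we have a rerouting along $Z$. Each new path leaves $F_s$ once, so $S$ has at most $k$ exits. □

## 6 Decomposing a Near-Optimal Routing

A *split* of a region $X$ is a family of at most seven vertex-disjoint subgraphs of $X$, its *children*, that together contain all vertices of $X$. Some edges of $X$ may belong to no child. A split is *described by* a bit string if a fixed polynomial-time procedure computes it from $X$ and that string, without access to the routing. We fix
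$$\Delta=1+\lceil\log_{3/2}(2kn^2/\varepsilon)\rceil\qquad\text{and}\qquad\delta=\varepsilon/(8k\Delta).$$

We decompose in two phases. The first produces regions that do not wind around the annulus, and the second breaks these regions down.

**Making Regions Flat.** Draw a curve from $s$ to $t$ that avoids all other vertices and meets edges transversally. Let $\chi_e$ be the signed number of its crossings with $e$. The *winding* $\sum_{e\in C}\chi_e$ of a cycle $C$ in a region is $\pm1$ if $C$ separates $s$ from $t$, and is $0$ otherwise.

A region is *flat* if there is an integer function $\nu$ on its vertices with $\chi_e=\nu(u)-\nu(v)$ for each of its edges $e=(u,v)$. A flat region has an isomorphic lift in the strip.

For $\rho>0$ and each sign, let $\mathrm{val}^\pm(X)$ be the maximum of $\sum_e(\pm\rho\chi_e-w_e)z_e$ over the circulations $z\ge0$ in $X$ with inflow at most $1$ at each vertex. By duality, we can compute prices $y^\pm\ge0$ of total $\mathrm{val}^\pm(X)$, and potentials $\phi^\pm$, such that
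$$\phi^\pm(v)-\phi^\pm(u)\pm\rho\chi_e\le w_e+y^\pm_v\qquad\text{for all }e=(u,v)\in E(X).\tag{1}$$

**Lemma 7.** *For either sign, we can compute in polynomial time vertex-disjoint cycles in $X$ whose winding has that sign, each of weight at most $\rho$, with $\sum_C(\rho-w(C))=\mathrm{val}^\pm(X)$.*

*Proof.* Take the sign $+$, and let $z$ be optimal. By planarity, there is a function $g$ on the faces of $X$ with $z_e=g(\mathrm{left}(e))-g(\mathrm{right}(e))$. Choose $\theta\in[0,1)$ uniformly at random. For $j\in\mathbb Z$, let $\Gamma_j$ be the boundary of the set of faces with $g>j+\theta$. Each $\Gamma_j$ is a $0/1$ circulation of total winding $-1$, $0$ or $1$, and $\mathbb E[\sum_j\Gamma_j]=z$. The values of $g$ around a vertex differ by at most $1$, so almost surely the $\Gamma_j$ are vertex-disjoint.

From each $\Gamma_j$ of winding $1$, keep one cycle of winding $1$, unless its weight exceeds $\rho$. Discard everything else. This does not decrease the objective, so some $\theta$ gives an optimal solution. Only polynomially many values of $\theta$ need to be tried. □

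**Lemma 8.** *Let $X$ be a region with $W=W(X)>0$, and let $N_1=c(k+1/\delta)$. After at most four reroutings inside $X$, of total cost at most $\delta W$, there is a split of $X$, described by $O(\log(nW))$ bits, such that:*

- *one child is flat, and has at most $3\,\mathrm{pc}(X)+O(N_1)$ pieces;*
- *every other child has weight at most $2W/3$, and at most $\mathrm{pc}(X)+O(N_1)$ pieces.*

*Proof.* Let $\rho=\delta W/(8c)$. We cut off children one at a time, and let $Y$ denote what remains. Initially $Y=X$. We use Lemma 6 at most four times. Each use costs at most $\delta W/4$ and gives a cut with $O(N_1)$ exits. Every child that we cut off lies in a part that held at most half of the weight of $Y$ when we selected it. So its final weight is at most $W/2+\delta W\le2W/3$.

*Removing cheap cycles.* Let $C_1,\dots,C_r$ be the cycles that Lemma 7 gives for $Y$ and the sign $+$, listed from $s$ outwards. Let $j$ be the largest index such that the part of $Y$ strictly inside $C_j$ has weight at most $W(Y)/2$, or let $j=0$ if there is none. If $j<r$, the part strictly outside $C_{j+1}$ also has weight at most $W(Y)/2$.

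If $j\ge c$, apply Lemma 6 to $C_{j-c+1},\dots,C_j$, and cut off $Y[S]$. Then, if $r-j\ge c$, apply it to $C_{j+1},\dots,C_{j+c}$, and cut off $Y-S$. What remains meets at most $2c$ of the cycles. Hence now $\mathrm{val}^+(Y)\le2c\rho$, since otherwise we could replace those cycles and improve an optimal solution.

Do the same for the sign $-$. Afterwards, both $\mathrm{val}^+(Y)$ and $\mathrm{val}^-(Y)$ are at most $2c\rho$.

*Making the two potentials nearly opposite.* Take the dual solutions (1) for $Y$, and let $\alpha^\pm_e$ be the left-hand side of (1). For $e=(u,v)$, let $\lambda_e=w_e+y^+_v+y^-_v$, so that $\alpha_e^\pm\le\lambda_e$. Then
$$\Lambda:=\sum_{e\in E(Y)}x_e\lambda_e\le2W+4kc\rho=O(N_1\rho).$$
The function $\psi=\phi^++\phi^-$ increases along $e$ by $\alpha^+_e+\alpha^-_e\le2\lambda_e$. Let $\mu$ be a median of the values of $\psi$ at the tails of the edges of $Y$, weighted by $x_ew_e$. For uniformly random $\theta\in[0,\rho]$, the sets $\{\psi<\mu-\theta\}$ and $\{\psi\le\mu+\theta\}$ together have at most $4\Lambda/\rho$ exits in expectation.

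Fix a $\theta$ that achieves this bound. Cut off the subgraphs of $Y$ induced by $\{\psi<\mu-\theta\}$ and by $\{\psi>\mu+\theta\}$. On the remaining $Y$, the function $\psi$ varies by at most $2\rho$. By Lemma 3(c) and the bounds on the exits, $Y$ and the at most six children so far each have at most $\mathrm{pc}(X)+O(N_1)$ pieces.

*Cutting the annulus open.* Let $Q$ be a piece of $Y$. Since $\sum_{e\in Q}(\alpha^+_e+\alpha^-_e)\ge-2\rho$, we have $\sum_{e\in Q}\alpha^+_e\ge-2\rho-\lambda(Q)$. Therefore
$$\sum_{e\in Q}|\alpha^+_e|=2\sum_{e\in Q}\max(\alpha^+_e,0)-\sum_{e\in Q}\alpha^+_e\le3\lambda(Q)+2\rho.$$
Let $\nu(v)=\lfloor\phi^+(v)/\rho+\xi\rfloor$, with $\xi\in[0,1)$ uniformly random. Delete every edge $e=(u,v)$ with $\nu(v)+\chi_e\ne\nu(u)$. The result is flat, and $e$ is deleted with probability at most $|\alpha^+_e|/\rho$. So for some $\xi$, the deletions add at most $3\Lambda/\rho+2\,\mathrm{pc}(Y)$ pieces. This is the last child.

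The split is determined by $W$ and by a constant number of choices from computable lists of length $n^{O(1)}$. □

**Splitting Flat Regions.** The lift of a flat region with few pieces meets few of the paths $\tilde P_i$. So fans of small order suffice in all its subregions, however many pieces those have.

**Lemma 9.** *Let $X$ be a region with $W=W(X)>0$, contained in a flat region that has at most $q$ pieces. Let $N_2=36q^2/\delta+4kq$. Then one of the following exists:*

*(a) a rerouting inside $X$, of cost at most $\delta W/(18q)$, that decreases $W(X)$ by at least $W/(12q)$;*

*(b) a split of $X$, described by $O((\mathrm{pc}(X)+qN_2)\log(nW))$ bits, whose children have weight at most $(1-\frac1{12q})W$ and at most $\mathrm{pc}(X)+N_2$ pieces.*

*Proof.* Fix an isomorphic lift of the flat region, and identify $X$ with its copy in this lift. Each piece of the flat region lifts into a single $\tilde P_i$. Hence $X$ meets at most $q$ of these paths, and some $\tilde P_j\cap X$ has weight $W'\ge W/q$.

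If an edge of $\tilde P_j\cap X$ has weight more than $W'/12$, deleting it from $X$ gives (b), with one child and at most $k$ new pieces. Otherwise, divide the edges of $\tilde P_j\cap X$, in their order on $\tilde P_j$, into *early*, *middle* and *late* edges. We choose the early and the late edges to have total weight between $W'/4$ and $W'/3$ each. The middle edges then weigh at least $W'/3$.

Let $\eta=W/(8qN_2)$. Greedily divide the early and the late edges into *segments*, each of which is a single edge or a path of weight at most $\eta$. There are $O(\mathrm{pc}(X)+qN_2)$ segments. Let $A$ consist of both ends of all early segments, and $B$ of both ends of all late segments. These sets are disjoint. Apply Lemma 5 with $h=2q$ and $\rho=\delta W/(36q^2)$.

Suppose that it returns a list. Then some listed set $S$ has at most $N_2$ exits. A single-edge segment contains no exit. An early segment without an exit lies in $X[S]$, and a late segment without an exit lies in $X-S$. So each of these two children has weight at least $W'/4-N_2\eta\ge W/(8q)$, and therefore at most $(1-\frac1{8q})W$. The split is described by $A$, $B$, $W$, $q$ and the position of $S$ in the list. This gives (b).

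Suppose instead that Lemma 5 returns $2q$ disjoint paths. Their union $Z$ has $w(Z)\le\delta W/(18q)$. Let $e$ be a middle edge outside $Z$. Each of the $2q$ paths starts on $\tilde P_j$ before $e$ and ends on it after $e$. So it has two consecutive visits to $\tilde P_j$, the first before $e$ and the second after it. The subpath between them is a left or a right arc at $j$ that bypasses $e$.

At least $q$ of these arcs lie on the same side. They are disjoint and all bypass $e$, so they are nested. None meets $\tilde P_{j-q}$ or $\tilde P_{j+q}$, for it would then meet $q+1$ of the lifted paths. Thus $e$ is bypassed by a fan of order $q$.

For one of the two sides, the middle edges bypassed by fans on that side have total weight at least $(W'/3-w(Z))/2$. Apply Lemma 4 to all these fans at once. The new path $\tilde P'_j$ avoids all those edges. By Lemma 3(b), $W(X)$ decreases by at least
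$$\frac{W'/3-w(Z)}2-w(Z)\ge\frac W{6q}-\frac32\cdot\frac W{18q}=\frac W{12q}.$$
This gives (a). □

**Theorem 4.** *There is a bound $\tau=(k\log m/\varepsilon)^{O(1)}$ such that every scaled planar instance has a routing of span at most $(1+\varepsilon)M_k$ and a tree of regions with the following properties:*

1. *the root is $G-\{s,t\}$, and the depth is at most $\tau$;*
2. *the children of each inner node form a split described by at most $\tau$ bits;*
3. *every region has at most $\tau$ pieces, and every leaf has weight $0$.*

*Proof.* Start with an ordered routing of span $M_k$. Its total weight $\sum_ex_ew_e$ is at most $W_0:=kM_k$, and the root has at most $k$ pieces.

We grow the tree at its leaves, rerouting as we go. When we work on a leaf $X$, every region in the tree either contains $X$ or is vertex-disjoint from it. By Lemma 3, a rerouting inside $X$ preserves all bounds on pieces obtained so far, and increases no load outside $X$. The final span exceeds $M_k$ by at most the total cost of the reroutings.

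*Phase 1.* In each round, apply Lemma 8 to all leaves of positive weight, except the flat children that it has already produced. After $\Delta$ rounds, every other leaf has weight at most $(2/3)^\Delta W_0<1$, that is, weight $0$.

The cost of a round is at most $\delta$ times the total weight at its start, and the total weight grows by at most this cost. So the phase costs at most
$$\big((1+\delta)^\Delta-1\big)W_0\le2\delta\Delta W_0=\varepsilon M_k/4,$$
and it ends with total weight at most $2W_0$. Every region so far has at most $q=O(\Delta N_1)$ pieces. We keep this $q$ fixed.

*Phase 2.* While some leaf has positive weight, apply Lemma 9 to it. This is possible because its flat ancestor from Phase 1 still has at most $q$ pieces. Each rerouting costs at most $\delta$ times the decrease that it causes in the total weight. So the phase costs at most $2\delta W_0\le\varepsilon M_k/4$.

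Each application multiplies the weight along a branch by at most $1-\frac1{12q}$. So the phase adds $O(q\log(2W_0))$ levels, and every region has $O(qN_2\log(2W_0))$ pieces. These quantities, and the lengths of the descriptions, are polynomial in $k$, $\log m$ and $1/\varepsilon$. □

## 7 Computing a Near-Optimal Routing

It remains to search all trees of the kind given by Theorem 4.

*Proof of Theorem 3.* Let $\bar M=\lceil4n^2/\varepsilon\rceil$. A *profile* of a region $X$ consists of a set $U\subseteq V(X)$ with $|U|\le2\tau$, net outflows $\beta:U\to\{-k,\dots,k\}$, and times $\pi:U\to\{0,\dots,\bar M\}$. A *witness* for it is a load vector $x\in\{0,\dots,k\}^{E(X)}$ and an extension of $\pi$ to $V(X)$ such that $x$ has net outflow $\beta$ on $U$ and $0$ elsewhere, and
$$\pi(v)-\pi(u)\ge\ell_e(x_e/k)\qquad\text{for every }e=(u,v)\text{ with }x_e>0.\tag{2}$$

The procedure $\mathrm{Solve}(X,d)$ returns a set of profiles of $X$, with one witness for each. It always includes the profiles with $\beta=0$, witnessed by $x=0$. If $d>0$, it also does the following for every string of at most $\tau$ bits that describes a split of $X$.

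1. Call $\mathrm{Solve}(X_i,d-1)$ on each child $X_i$.
2. Try every choice of one returned profile per child. Let $U^*$ be the union of their vertex sets.
3. Try every set of at most $7\tau$ edges of $X$ that belong to no child and have both ends in $U^*$, with every choice of loads that satisfies (2).
4. Combine these loads with the witnesses of the children. Record every profile with $U\subseteq U^*$ that the combination witnesses.

The children are vertex-disjoint, so their times never conflict.

We call $\mathrm{Solve}(G-\{s,t\},\tau)$. In the same way, we combine each returned profile with at most $2k$ loaded edges at $s$ or $t$, with $\pi(s)=0$, and with a value $\pi(t)\le\bar M$. Among the combinations that form an $s$–$t$ flow of value $k$ and satisfy (2), we return one that minimizes $\pi(t)$. Since latencies are positive, (2) implies that this flow is acyclic. So it decomposes into a routing, whose span is at most $\pi(t)$.

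To bound $\pi(t)$, take the routing and the tree of Theorem 4. Let $\pi(v)$ be the largest latency of an $s$–$v$ path in the union of the routing. To each region of the tree associate the profile whose set $U$ consists of the ends of its pieces, with the outflows and times that the routing induces.

These profiles are all found, by induction from the leaves. A leaf has no used edge, so its profile has $\beta=0$. At an inner node, every end of a piece is an end of a piece of a child. Every used edge that belongs to no child joins the last vertex of a piece of a child to the first vertex of another. So there are at most $7\tau$ such edges, and Step 3 tries them. Hence the returned routing has span at most $(1+\varepsilon)M_k$.

There are $2^{O(\tau^2)}$ recursive calls. Each takes time $(mk\bar M)^{O(\tau)}$, up to a factor polynomial in the input size. Undoing the scaling and rescaling $\varepsilon$ completes the proof. □

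*Remark.* The polynomial in the exponent has large degree, and we have not tried to reduce it. Our proof does not give polynomial time for constant $\sigma$ and $\varepsilon$. Nor does it settle planar instances of unrestricted steepness. Steepness enters only through Lemma 2, where it bounds the number of paths.

## A Hardness of the Exact Problem

The following reduction is in the spirit of the one that Correa, Schulz, and Stier-Moses [5] use for minimizing the maximum latency of a flow.

**Lemma 10.** *It is NP-hard to compute $L(H^B)$ for planar instances with linear latencies of steepness $1$.*

*Proof.* We reduce from Partition. Let $\gamma_1,\dots,\gamma_r$ be positive integers with sum $\Gamma$. Draw two parallel paths $u_0,\dots,u_r$ and $v_0,\dots,v_r$, whose $i$-th edges have constant latency $2\gamma_i$. Between these two edges, draw a *fast* edge of latency $2\gamma_ix$. Add zero-latency edges from $u_{i-1}$ and $v_{i-1}$ to its tail, and from its head to $u_i$ and $v_i$. Also add zero-latency edges from $s$ to $u_0$ and $v_0$, and from $u_r$ and $v_r$ to $t$.

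The network is planar. Sending all traffic over the fast edges is a Nash flow, so $L(G)=2\Gamma$. This equals the sum of all slopes, so the steepness is $1$.

If the $i$-th fast edge carries $z$, stage $i$ contributes $2\gamma_i(z^2+1-z)\ge3\gamma_i/2$ to the average latency, with equality only for $z=1/2$. Hence $L(H^B)\ge3\Gamma/2$. When all fast edges carry $1/2$, a path that takes exactly the fast edges indexed by a set $I$ has latency $2\Gamma-\sum_{i\in I}\gamma_i$. So if $L(H^B)=3\Gamma/2$, any path used at equilibrium gives a set $I$ of sum $\Gamma/2$.

Conversely, let $I$ have sum $\Gamma/2$. Keep the path through the $u_i$ that takes the fast edges in $I$, and the path through the $v_i$ that takes the other fast edges. These paths are internally disjoint, and splitting the traffic evenly between them is a Nash flow of latency $3\Gamma/2$. □
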